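\documentclass[conference,10pt,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\dist}{dist}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}
\title{Generalized Fano networks for recursively enumerable sets of primes, and the uncomputability of linear coding capacity over finite fields}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Generalized Fano and non-Fano networks are known to single out any finite or co-finite set of characteristics. In this paper we show that any recursively enumerable set of primes can be singled out, with a loss of rate in the remaining characteristics that is uniform and known in advance. Specifically, from a Turing machine enumerating a set $P$ of primes we compute a network and a rational number $\varepsilon>0$. The network has a vector linear solution, of some dimension, over every finite field whose characteristic is in $P$. Over every other finite field its linear coding capacity is at most $1-\varepsilon$. It follows that no algorithm approximates the linear coding capacity of a given network to a given accuracy. This holds over each fixed finite field, and also for the supremum over all finite fields. It also follows that the linear capacity of a network need not converge as the characteristic grows.
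\end{abstract}

\section{Introduction}
In linear network coding, messages are vectors over a finite field and every node transmits linear functions of what it receives. Such codes are optimal for multicast \cite{lyc}. For general demands, the supremum of the rates that they achieve over all block lengths is called the linear coding capacity. Exhaustive search gives lower bounds converging to this number, and linear rank inequalities give upper bounds. The basic question is whether some method can always bring the two sides within a prescribed distance.

The linear capacity depends on the field only through its characteristic \cite{cz}. The Fano and non-Fano networks of Dougherty \textit{et al.} show that this dependence is real \cite{dfz1,dfz2}. Das and Rai \cite{dr} extended them to networks that enforce $q=0$ or $q\neq0$ for a chosen integer $q$, and so realized every finite or co-finite set of characteristics; see also \cite{dfz3,rd}. We use their relation $q=0$ as the exit condition of an infinite recursion, which is folded into one finite network without losing a fixed gap in rate. For any recursively enumerable set $P$ of primes, the resulting network is vector linearly solvable in the characteristics in $P$, and has linear capacity at most $1-\varepsilon$ in all others (Theorem~\ref{main}). The network and $\varepsilon$ are computed from an enumerator of $P$. Hence the answer to the question above is negative over every finite field (Theorem~\ref{cor}).

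Several exact problems are already known to be undecidable. These include multilinear and almost multilinear representability of matroids \cite{ky1,ky2}, solvability by arbitrary codes \cite{li}, and validity of linear rank inequalities \cite{bag1,bag2}. Linear images of rank cones can be very complicated \cite{images}, and so can characteristic sets of matroids beyond commutative fields \cite{kpy,skew}. However, undecidability of an exact problem is compatible with approximability, since a violation may be too small to be bounded computably. Approximation has been ruled out for Gaussian networks and quantum channels \cite{gauss,quantum}, whose noise supplies real or probabilistic structure. To our knowledge it had not been ruled out for linear codes over finite fields.

The plan of the proof is taken from the theorem $\mathrm{MIP}^*=\mathrm{RE}$ of Ji \textit{et al.} \cite{mip}. From there come recursive compression, the sampling of questions by Pauli measurements, and the idea of self-improvement. The analysis in \cite{mip} rests on positivity in Hilbert space, which finite fields lack; Lubotzky and Zelmanov met the same obstacle for dimension expanders \cite{lz}. We replace positivity by submodularity of dimension, and at one point by the harmonic maps of Gromov and Schoen \cite{gs}.

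Section~\ref{s2} fixes definitions and Section~\ref{s3} treats approximately commuting matrices. Sections~\ref{s4} and~\ref{s5} construct a short test for a large commuting family. Section~\ref{s6} shows that repetition reduces errors, and Section~\ref{s7} combines these tools to compress a system of equations. The network is constructed in Section~\ref{s8}, and Section~\ref{s9} concludes.

\section{Preliminaries}\label{s2}
A network is a finite directed acyclic multigraph with sources and terminals, and each terminal demands one source. In an $(n,n')$ linear solution over a field $\F$, every source generates a vector in $\F^n$, every edge carries a vector in $\F^{n'}$ that is linear in the inputs of its tail, and every terminal recovers its demand. A vector linear solution has $n=n'$. The \emph{linear capacity} over $\F$ is the supremum of $n/n'$.

Until Section~\ref{s8}, either $\ell=2$ and $p$ is an odd prime, or $\ell=3$ and $p=2$. Vector spaces are finite dimensional over $\overline{\F}_p$, and $\omega$ is a primitive $\ell$th root of unity. No construction or constant depends on $p$.

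\emph{Systems.} An equation sets to zero a formula built from noncommuting variables and $0,1,\omega$ by $+,-,\times$. A \emph{check} is a list of equations, and its size is its number of symbols. A \emph{system} is a finite list of checks, from which we draw uniformly. An assignment sends the variables to operators on a space $V\ne0$. Its \emph{defect} is the expected sum of the ranks of the formulas in a check, and its \emph{relative defect} is the defect divided by $\dim V$. A solution has defect zero. Operators are \emph{within} $\delta$ if their difference has rank at most $\delta$. Changing each variable by rank $\delta$ changes a formula of size $w$ by rank at most $w\delta$. In particular, an identity derived in boundedly many steps from equations holding within $\delta$ holds within $O(\delta)$.

\emph{Subspaces.} Put $d(U,W)=\dim(U+W)-\dim(U\cap W)$ and $\partial_hW=\dim(W+hW)-\dim W$. The function $\partial_h$ is submodular and $2$-Lipschitz for $d$, and $\partial_{hh'}\le\partial_h+\partial_{h'}$. For $N\subseteq R\subseteq V$, fix a section $\iota:R/N\to R$ and an extension $\pi:V\to R/N$ of the quotient map. The operator \emph{induced} by $h$ is $\pi h\iota$. Inducing respects the product $hh'$ within $\partial_hN+\partial_{h'}R$. For $0\le\theta\le1$ define
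\[
c_\theta(U;W)=\theta\dim U+(1-\theta)\dim W-\dim(U\cap W).
\]
This lies between $\min(\theta,1-\theta)d(U,W)$ and $\max(\theta,1-\theta)d(U,W)$. The dimension formula gives
\begin{equation}\label{sub}
c_\theta(U\cap U';W\cap W')+c_\theta(U+U';W+W')\le c_\theta(U;W)+c_\theta(U';W').
\end{equation}
Taking $W'=W$ and suppressing it, we get
\begin{equation}\label{sep}
s\,d(U,U')\le c_\theta(U)+c_\theta(U')-c_{\theta+s}(U\cap U')-c_{\theta-s}(U+U').
\end{equation}
For a random $W$, inequality (\ref{sub}) shows that $\E c_\theta(U;W)$ has a largest minimizer $U$, which increases with $W$ and decreases with $\theta$.

\emph{Measurements.} A \emph{measurement} $M$ with a finite outcome set $\Omega$ is a decomposition $V=\bigoplus_{x\in\Omega}V_x$. A subspace is \emph{graded} if it is a sum of subspaces of the $V_x$. For $a:\Omega\to\Z_\ell$, the operator $M(a)$ acts on $V_x$ by $\omega^{a(x)}$. The distance between measurements with the same outcomes is $D(M,M')=\max_a\rk(M(a)-M'(a))$. The dimensions that $M$ and $M'$ give to any event differ by at most $D(M,M')$. A function $\varphi$ on $\Omega$ gives a coarser measurement $\varphi(M)$, and this does not increase $D$. A \emph{digit} is an operator $y$ with $y^\ell=1$, that is, a measurement with outcomes in $\Z_\ell$.

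\section{Approximately Commuting Matrices}\label{s3}
Statements like part (a) of the first lemma are known; see \cite{kp}.
\begin{lemma}\label{median}
(a) If a finite group acts on $V$, each subspace $W$ is within $\E_gd(W,gW)$ of an invariant subspace. This subspace can be chosen to increase with $W$, and to be preserved by every automorphism that preserves $W$ and commutes with the group.

(b) Let $a$ be uniform in a group of functions $\Omega\to\Z_\ell$ that separates points. Every operator $y$ is within $O(\E\rk[y,M(a)])$ of one preserving all $V_x$. Also $D(M,M')=O(\E\rk(M(a)-M'(a)))$.

(c) If $\varphi$ is onto and $D(\varphi(M'),M)\le\delta$, then $M'$ is within $O(\delta)$ of some $M''$ with $\varphi(M'')=M$.
\end{lemma}
\begin{IEEEproof}
For (a), take the largest minimizer of $\E_gd(U,gW)$. In (b), invariant means graded. Apply (a) in $V\oplus V$ to the graph of $y$, or to the diagonal. A graded subspace near a graph becomes a graded graph after deleting its intersection with $0\oplus V$ and extending the domain, outcome by outcome. This gives the first claim. For the second, $\partial_{M(a)\oplus M'(a)}$ of the diagonal equals $\rk(M(a)-M'(a))$ for every function $a$.

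In (c), the same argument gives an isomorphism $\psi:V'\to V''$ between subspaces of codimension $O(\delta)$, which are graded for $\varphi(M')$ and $M$ respectively. It preserves outcomes and is the identity on a subspace of codimension $O(\delta)$. Choose an $M'$-graded complement $C$ of $V'$ and transport $M'$ along $V/C\cong V'\cong V''$. On an $M$-graded complement of $V''$, lift outcomes arbitrarily. The map $V\to V/C\to V''$ intertwines $M'$ and $M''$ and is within $O(\delta)$ of the identity.
\end{IEEEproof}

The next lemma is a rank analogue of a theorem of Gowers and Hatami \cite{gh}. Questions of this kind were raised in \cite{kz}.
\begin{lemma}\label{ulam}
Let $A=\Z_\ell^s$, and let $f:A\to\mathrm{End}(V)$ satisfy $f(0)=1$ and $\rk(f(a+b)-f(a)f(b))\le\delta$ for all $a,b$. Then some representation of $A$ on $V$ is within $O(\delta)$ of $f$ at every point, uniformly in $s$.
\end{lemma}
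\begin{IEEEproof}
We may assume that all $f(a)$ are invertible and, by adding a dummy factor, that $K=|A|$ is large. Let $n=\dim V$. On functions $\psi:A\to V$ put
\[
(\rho_a\psi)(x)=f(x)^{-1}f(x+a)\psi(x+a),\qquad(\tau_a\psi)(x)=f(a)\psi(x+a).
\]
Then $\rho$ is a representation and $\rk(\rho_a-\tau_a)\le\delta K$. For a set $S$ of characters, $W(S)=\bigoplus_{\chi\in S}\chi V$ is $\tau$-invariant. Lemma~\ref{median} gives a $\rho$-invariant $U(S)$ within $2\delta K$ of it, increasing in $S$.

Choose $|S|$ uniformly in $[K/3,2K/3]$, and then choose $S$ and $\chi\notin S$ uniformly. Use the subscript $-$ for $S$ and $+$ for $S\cup\{\chi\}$. Put $U=U_+/U_-$ and identify $W_+/W_-$ with $V$. Let $\Delta$ and $\Delta_a$ be the images in $U\oplus V$ of $U_+\cap W_+$ and of $U_+\cap W_+\cap\ker(\rho_a-\tau_a)$. Then $\rho_a\oplus\chi(a)f(a)$ maps $\Delta_a$ into $\Delta$.

Given $S$, the space $(U_-+W_-)/W_-$ meets the independent blocks $\chi V$ in total dimension $O(\delta K)$. So $x=\dim(\Delta\cap V)$ has mean $O(\delta)$. Given $S\cup\{\chi\}$, the space defining $\Delta_a$ has codimension $O(\delta K)$ in $W_+$. So the codimension $x_a$ of the projection of $\Delta_a$ to $V$ has mean $O(\delta)$. Telescoping over $|S|$ gives $\E\dim U=n+O(\delta)$. Finally,
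\[
n-x_a\le\dim\Delta_a\le\dim\Delta\le\dim U+x.
\]
Hence for some $S,\chi$, the relation $\Delta$ is within $O(\delta)$ of the graph of an isomorphism between subspaces of codimension $O(\delta)$. It intertwines $\chi^{-1}\rho$ and $f$ within $O(\delta)$ on average over $a$. Add or delete $O(\delta)$ one-dimensional summands of $U$ and transport the representation to $V$. Writing $a=b+(a-b)$ makes the bound uniform.
\end{IEEEproof}
In particular, if $y^\ell$ is within $\delta$ of $1$, then $y$ is within $O(\delta)$ of a digit. Moreover, $r$ measurements with all $\rk[M_i(a),M_j(a')]\le\delta$ have a \emph{joint} measurement whose marginals are within $r^{O(1)}\delta$ of them. Indeed, embed each outcome set in a power of $\Z_\ell$, apply Lemma~\ref{ulam} to $\prod_iM_i(a_i)$ with linear $a_i$, and use Lemma~\ref{median}(b). Outcomes outside the embedded sets have small dimension and can be reassigned.

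Consider a public-coin interactive proof of claims $F(x)=z$, where $F:\Omega\to\Z_\ell$, with perfect completeness and soundness error $1/2$. Suppose that for fixed coins the decision is made by a circuit with at most $w$ wires. It reads $z$, the prover's digits, and queried values $f(x)$, where the coins determine the functions $f$. Introduce a variable $y_F$ for $z$ and a variable $y_f$ for each possible query. Introduce one variable for each prover digit, indexed by the preceding coins, and one for each gate, indexed by all coins. The \emph{protocol check} says that the variables selected by the coins are commuting digits that form an accepting computation. A forbidden pattern is excluded by equating a product of factors $\sum_i\omega^{-ai}y^i$ to zero.

\begin{lemma}\label{ip}
Let $M$ have outcomes in $\Omega$. Suppose that the protocol checks have defect at most $\delta$. Suppose also that
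$\sum_y\max_a\rk[y,M(a)]+\sum_f\rk(y_f-M(f))$,
summed over the variables and queries of a check, has mean at most $\delta$. Then $y_F$ is within $w^{O(1)}\delta$ of $M(F)$.
\end{lemma}
\begin{IEEEproof}
Take a joint measurement of $M$, $y_F$ and the first $i$ prover digits, depending only on the coins preceding those digits. Its dimensions define a measure $\mu_i$. Take also a joint measurement of $M$ and the whole check. On average, successive measures have marginals that agree up to $\delta'=w^{O(1)}\delta$ in total variation. Outside mass $\delta'$, the last one is supported on accepting transcripts with correct query values.

Let $v_i$ be the expected $\mu_i$-integral, over outcomes with $z\ne F(x)$, of the best acceptance probability from the given partial transcript. Then $v_{i+1}\le v_i+O(\delta')$. If $\mu$ is the $\mu_0$-mass of false claims, then $v_0\le\mu/2$, while the final value is at least $\mu-O(\delta')$. Hence $\mu=O(w\delta')$, which proves the claim.
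\end{IEEEproof}

\begin{lemma}\label{pig}
Let $C_0,\dots,C_J:[0,1]\to[0,\eta]$ be concave, with $J$ large, and put $s=J^{-1/2}$. For some $j<J$ and some $|\theta-1/2|\le J^{-1/4}$,
\[
2C_j(\theta)-C_{j+1}(\theta+s)-C_{j+1}(\theta-s)\le O(s\eta J^{-1/4}).
\]
\end{lemma}
\begin{IEEEproof}
Average over $j$ and $\theta$. The terms $2(C_j-C_{j+1})$ contribute at most $2\eta/J$. The derivative of $C_{j+1}$ drops by at most $8\eta$ on $[1/4,3/4]$, so the remaining second difference has integral at most $8\eta s^2$.
\end{IEEEproof}

For a random invertible operator $h$, let $h^{[m]}=h_1^{a_1}\cdots h_m^{a_m}$, with independent copies $h_i$ and uniform exponents $0\le a_i<\ell$.
\begin{lemma}\label{stab}
Suppose that $\E\rk(h^\ell-1)$ and $\E\rk[h_1,h_2]$ are at most $\delta$. Given $W$, put $\eta=\E\partial_{h^{[m]}}W+m^{O(1)}\delta$. Some $W'$ satisfies $d(W,W')=O(\eta)$ and $\E\partial_hW'=O(m^{-1/4}\eta)$.
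\end{lemma}
\begin{IEEEproof}
Put $C_j(\theta)=\E\min_U[c_\theta(U;W)+\sum_{i\le m-j}\partial_{h_i}U]$. Lemma~\ref{median}(a), applied to a joint measurement of the $h_i$, shows that $C_j=O(\eta)$. Choose $j,\theta$ by Lemma~\ref{pig}. Let $U$ be a minimizer. Let $U'$ be the minimizer obtained when $h_{m-j}$ is replaced by a fresh copy $h'$. By (\ref{sep}) and submodularity of the common terms,
\[
s\,\E d(U,U')+2\E\partial_{h'}U'=O(s\eta m^{-1/4}).
\]
Thus $\E\partial_{h'}U=O(\eta m^{-1/4})$. Since $U$ is independent of $h'$, some value of $U$ serves as $W'$.
\end{IEEEproof}

\section{A Code from a Hyperbolic Lattice}\label{s4}
Let $\mathcal O$ be the ring of quaternions with coordinates in $\Z[\sqrt2]$. Let $\Gamma$ be a torsion-free subgroup of finite index in the group of matrices over $\mathcal O$ that preserve $|x_1|^2+|x_2|^2-\sqrt2|x_3|^2$. It is a cocompact lattice in $\mathrm{Sp}(2,1)$. By Borel density, no nonzero vector of $\mathcal O^3\cong\Z^{24}$ has a finite orbit; see \cite{morris} for both facts. Fix a finite symmetric generating set $\Sigma$. In a finite quotient $G$ of $\Gamma$, join $g$ to $\sigma g$ for $\sigma\in\Sigma$, and write $B(g,L)$ for a ball.

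We use the following results of \cite{gs} (Theorems 2.4 and 6.4; see also \cite{bdm}). Let $v$ be an energy minimizing map from a Riemannian domain to a locally finite Euclidean building. Such maps exist for Lipschitz boundary data. Then $v$ is locally Lipschitz. Off a closed singular set of Hausdorff codimension at least two, $v$ maps locally into an apartment. On each compact subdomain there are Lipschitz functions $0\le\psi_i\le1$ that vanish near the singular set, tend to $1$ off it, and satisfy $\int|\nabla^2v||\nabla\psi_i|\to0$. The next proof makes the rigidity argument of \cite{corlette,gs} quantitative.

\begin{lemma}\label{poincare}
For every finite quotient $G$ of $\Gamma$ and all subspaces $W_g\subseteq V$,
\[
\E_{g,g'}d(W_g,W_{g'})=O\big(\E_{g,\sigma}d(W_g,W_{\sigma g})\big).
\]
\end{lemma}
\begin{IEEEproof}
The subspaces are defined over a finite field $\F$. Send $W\subseteq\F^n$ to its preimage in $\F[[z]]^n$, a point of the extended building of $\mathrm{GL}_n(\F((z)))$. Two subspaces have a common adapted basis, so the squared distance between these points is $d(U,W)$. The extended building is the product of a locally finite building and a line, and we treat the two factors separately.

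Let $X$ be the quotient of the quaternionic hyperbolic plane by $\ker(\Gamma\to G)$. It is tiled by copies of a fixed fundamental domain, indexed by $G$. Interpolate the given points by barycenters, using a fixed $\Gamma$-invariant Lipschitz partition of unity. This gives a Lipschitz map $u$ on $X$. Both its energy $\mathcal E(u)$ and its squared $L^2$ distance from the piecewise constant map are $O(\sum_{g,\sigma}d(W_g,W_{\sigma g}))$. It suffices to find, for every Lipschitz $u$, a Lipschitz $u'$ with
\begin{equation}\label{contract}
\mathcal E(u')\le\tfrac34\mathcal E(u),\qquad\textstyle\int_X\dist(u,u')^2\le16\,\mathcal E(u).
\end{equation}
Iteration then puts $u$ within $L^2$ distance $O(\mathcal E(u)^{1/2})$ of a constant.

Let $v$ minimize energy on $X\times[-2,2]$ with boundary values $u$ at both ends. Its energy is at most $4\mathcal E(u)$. Near a regular point, let $f$ be a Euclidean coordinate of $v$. Let $\xi$ and $h$ be its gradient and Hessian along $X$, so that $f_{tt}=-\tr h$. Normalize the curvature of $X$ to lie in $[-4,-1]$, and let $J_1,J_2,J_3$ be its local complex structures. The tensor $\sum_aJ_a\otimes J_a$ is parallel, $\mathrm{Ric}=-16$, and $\sum_iR(e_i,J_ae_i)=16J_a$ in an orthonormal frame. Commuting derivatives gives
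\begin{align*}
\dv(h\xi-(\tr h)\xi)&=|h|^2-(\tr h)^2-16|\xi|^2,\\
\dv\textstyle\sum_aJ_ahJ_a\xi&=|h|^2-4|h^0|^2-24|\xi|^2.
\end{align*}
Here $h^0=\frac14(h-\sum_aJ_ahJ_a)$ is the orthogonal projection of $h$ to the commutant of the $J_a$. We also have $\partial_t\langle\xi,\xi_t\rangle=|\xi_t|^2+(\tr h)^2-\dv((\tr h)\xi)$. Therefore
\[
\partial_t\langle\xi,\xi_t\rangle\ge|\xi_t|^2+8|\xi|^2+\dv Y,\qquad|Y|=O(|\xi||h|).
\]
After summing over coordinates, all terms are independent of the apartment. Multiply by $\phi^2\psi_i$, where $\phi(t)=\max(0,1-|t|)$, and integrate by parts. The terms containing $\nabla\psi_i$ tend to zero. Since $2|\phi\phi'||\xi||\xi_t|\le\phi^2|\xi_t|^2+\phi'^2|\xi|^2$, we obtain
\[
8\textstyle\int\phi^2\,\mathcal E(v(\cdot,t))\,dt\le\int\phi'^2\,\mathcal E(v(\cdot,t))\,dt\le4\mathcal E(u).
\]
As $\int\phi^2=2/3$, some slice $u'=v(\cdot,t)$ satisfies the first part of (\ref{contract}). The second part follows from the Cauchy--Schwarz inequality.
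\end{IEEEproof}

\begin{lemma}\label{gadget}
There is $c>0$ such that for every $L$ there are a finite quotient $G$ and maps $\alpha_g,P_g$ $(g\in G)$ from strings of some length $b$ to strings of length at most $(1-c)b$, with the following properties. For $h\in B(g,L)$, the map $\alpha_h$ is a function of $P_g$. For each $g$, the pair $(\alpha_g,\alpha_{g'})$ is injective for at least half of all $g'$. We call such pairs $(g,g')$ separating.
\end{lemma}
\begin{IEEEproof}
Let $q$ be a large power of two and let $G$ be the image of $\Gamma$ acting on $\Z_q^{24}$, which we identify with $\{0,1\}^b$. Fix a small rational $\beta>0$. Let $\alpha_g(x)$ be $gx$ with the lowest $\beta\log_2q$ bits of each coordinate deleted. Given $\alpha_g(x)$, there are $O(1)$ possibilities for $\alpha_{\sigma g}(x)$. So the tuple $P_g=(\alpha_h)_{h\in B(g,L)}$ takes $O_L(2^{(1-\beta)b})$ values, and we may take $c=\beta/2$.

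Let $u\ne0$ be an integer vector with entries at most $q^\beta\le q^{1/4}$ in absolute value, and let $O_u$ be its orbit modulo $q$. Lemma~\ref{poincare} with $\dim V=1$ shows that $O_u$ is an expander, so its diameter is $O(\log|O_u|)$. Its elements therefore have representatives in $\Gamma u$ of norm at most $q^\beta|O_u|^{O(1)}$. Suppose that $|O_u|\le q^{c_0}$ for a small absolute $c_0$. Then these representatives and their neighbours have norm below $q/2$, so the representatives form a finite $\Gamma$-orbit, which is impossible. If $(\alpha_g,\alpha_{g'})$ is not injective, then $g'g^{-1}$ sends one such $u$ to another. This has probability $O(q^{48\beta-c_0})$, so $\beta<c_0/100$ suffices.
\end{IEEEproof}

\begin{lemma}\label{slide}
Let $\mathcal K_h^j$ $(h\in G$, $0\le j\le L)$ be sets of subspaces such that $U,U'\in\mathcal K_h^j$ implies $U\cap U',U+U'\in\mathcal K_h^{j+1}$. Suppose that $U_g\in\bigcap_{h\in B(g,L)}\mathcal K^0_h$ for each $g$, and $\E_gd(U_g,W)\le\eta$. Then there are a random separating pair $(g,g')$ and subspaces $U\in\mathcal K_g^L$, $U'\in\mathcal K_{g'}^L$ with
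\[
\E d(U,W)\le(1+O(L^{-1/4}))\eta,\qquad\E d(U,U')=O(L^{-1/4}\eta).
\]
\end{lemma}
\begin{IEEEproof}
Let $\mathcal C_{g,j}=\bigcap_{h\in B(g,L-j)}\mathcal K_h^j$ and $C_j(\theta)=\E_g\min_{U\in\mathcal C_{g,j}}c_\theta(U;W)$. The sum and intersection of a member of $\mathcal C_{g,j}$ and a member of $\mathcal C_{\sigma g,j}$ lie in $\mathcal C_{g,j+1}$. Choose $j,\theta$ by Lemma~\ref{pig}. By (\ref{sep}), the minimizers at adjacent vertices have mean distance $O(L^{-1/4}\eta)$. By Lemma~\ref{poincare} the same holds for a uniform $g$ and a uniform $g'$ that separates with it. The first bound holds because $|\theta-1/2|\le L^{-1/4}$.
\end{IEEEproof}

Apply $P_g$ and $\alpha_g$ to long strings block by block, after padding. The string $P_g(x)$ is shorter than $x$ by a factor $1-c/2$ as long as $x$ has length above $s_0=2b/c$. Iterating gives a tree, with children indexed by $G$, whose leaves carry strings of length at most $s_0$. Let $T$ bound all lengths, and assume throughout that $T$ is large in terms of $L$. The depth of the tree is $O(\log T)$.

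We also use the bare-bones protocol of Goldwasser, Kalai and Rothblum \cite{gkr}. Call a circuit \emph{shallow} if it has size $T^{O(1)}$ and depth $\log^{O(1)}T$. The value of a shallow circuit on two strings, padded to length $T$, has a public-coin proof with perfect completeness, soundness error $1/2$ and polylogarithmic communication. The verifier queries bits of fixed low-degree extensions of the two strings, at positions determined by the coins. By interpolation along a random line, each query may be taken uniform. For fixed coins the decision circuit has polylogarithmic size. It is computable in polylogarithmic space with access to the wiring, whose extension is evaluated by summation.

Define the \emph{code} on $\{0,1\}^s$ to be the following random Boolean function $f$. With probability $1/2$ it is a random bit of a random leaf of the tree. Otherwise it is a random bit of the low-degree extension. Each $f$ has a shallow circuit.

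\begin{lemma}\label{code}
For a measurement $M$ with outcomes $\{0,1\}^s$, each subspace $W$ is within $\Lambda\,\E_f\partial_{M(f)}W$ of a graded subspace, where $\Lambda=T^{O(L^{-1/4})}$.
\end{lemma}
\begin{IEEEproof}
Write $\dist(W,M)$ for the distance to the graded subspaces. Apply Lemma~\ref{slide} with $\mathcal K_h^j$ the set of $\alpha_h(M)$-graded subspaces. By Lemma~\ref{median}(a), $U$ is within $2d(U,U')$ of a subspace graded for both $\alpha_g(M)$ and $\alpha_{g'}(M)$, and hence for $M$. Thus
$\dist(W,M)\le(1+O(L^{-1/4}))\,\E_g\dist(W,P_g(M))$.
Iterate down the tree and use Lemma~\ref{median}(a) at the leaves.
\end{IEEEproof}
Applied to graphs, this shows that in Lemma~\ref{median}(b) we may average over the code instead of a group, at the cost of a factor $\Lambda$.

\section{Certification of Measurements}\label{s5}
A \emph{register} is a family of variables $y_f$ indexed by the code. A measurement $M$ is \emph{$\zeta$-consistent} with it if $\E_f\rk(y_f-M(f))\le\zeta$.

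Let $F$ be a random $\Z_\ell$-valued function, with a shallow circuit, of the strings of one or two input registers. To \emph{compute $F$} is to impose the protocol check for $y_F$, with queries answered by those registers. We also draw a fresh variable from each input register, and require these to commute with each other and with all variables of the check. Suppose that the defect is at most $\zeta$ and that the inputs have $\zeta$-consistent measurements. Lemma~\ref{code}, used twice, and Lemma~\ref{ulam} give a joint measurement $M$ of the inputs. Lemmas~\ref{code} and~\ref{ip} then give
\begin{equation}\label{derive}
\E_F\rk(y_F-M(F))\le(\Lambda\log T)^{O(1)}\zeta.
\end{equation}
The same bound holds for the distances between the marginals of $M$ and the input measurements. To \emph{derive} a register by a map $\varphi$ is to compute $f\circ\varphi$ into its variable $y_f$, for a random $f$. Then $\varphi(M)$ is consistent with that register, up to the bound in (\ref{derive}).

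We want to construct consistent measurements by induction up the tree, but cannot afford the loss in (\ref{derive}) at every level. We therefore keep two kinds of error apart. A \emph{pair} $\Pi=(N,R)$ consists of subspaces $N\subseteq R\subseteq V$, and we identify it with $N\oplus R\subseteq V\oplus V$. Its \emph{damage} is $\dim V-\dim R/N$, which is its distance from $(0,V)$. A \emph{model} of a register is a measurement $M$ on some space $U$, together with a subspace $\Delta\subseteq V\oplus U$. Its \emph{error} is $\E_f\partial_{y_f\oplus M(f)}\Delta$. Its pair consists of $\Delta\cap V$ and the projection of $\Delta$ to $V$. We need three observations.
\begin{itemize}
\item[(M1)] If two pairs have models, then so do their sum and intersection, each with at most the sum of the two errors. In $V\oplus U\oplus U'$, use $\Delta+\Delta'$ and $(\Delta+U')\cap(\Delta'+U)$.
\item[(M2)] If a model of error $\zeta$ has its pair within $\eta$ of $(N,R)$, then $R/N$ carries a measurement that is $O(\eta+\Lambda\zeta)$-consistent with the induced operators. Indeed, $\Delta$ identifies its subquotient of $V$ with $U_1/U_0$, where $U_0=\Delta\cap U$ and $U_1$ is the projection of $\Delta$. By Lemma~\ref{code}, both $U_i$ are within $\Lambda\zeta$ of graded subspaces. Transport the measurement on the resulting graded subquotient, adjusting $O(\eta+\Lambda\zeta)$ dimensions.
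\item[(M3)] A $\zeta$-consistent measurement on $R/N$ gives the model $\{(v,v+N):v\in R\}$. Its pair is $\Pi=(N,R)$ and its error is at most $\zeta+O(\E_f\partial_{y_f}\Pi)$.
\end{itemize}

The \emph{double} of a system draws two independent checks and also requires all their variables to be commuting digits.
\begin{lemma}\label{clean}
For each $\epsilon>0$ there is $A$ with the following property. Suppose that the checks of a system contain a random variable of a given register, and that its double has checks of size at most $w$. Let $y$ be a random variable of a random check. Assign digits with defect $\delta$ for the double, and suppose that the register has a model of damage $\eta$ and error $\zeta$. Let $0<\tau\le\xi\le1/2$ and $\delta^*=(w/\tau)^A\delta$. Then some pair $\Pi$ has damage at most $(1+\epsilon)\eta+\delta^*$, satisfies $\E\partial_y\Pi\le\tau\eta+\delta^*$, and is within $\xi\eta+\delta^*$ of the pair of a model of error at most $\xi^{-A}\zeta+\delta^*$.
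\end{lemma}
\begin{IEEEproof}
Constant factors in $\epsilon,\tau,\xi$ are immaterial, and we take $\epsilon$ small. Let $r$ be least with $\epsilon^r\le\xi$. Define random operators $H_0=y^{[\tau^{-4}]}$ and $H_{i+1}=H_i^{[\epsilon^{-24}]}$ for $i<r$. They are words of length $\tau^{-O_\epsilon(1)}$. Increase $\eta$ and $\zeta$ by $(w/\tau)^{O_\epsilon(1)}\delta$, so that all commutator terms below are absorbed. Put $\eta_i=\epsilon^i\eta$, $J=\epsilon^{-8}$ and $\zeta_i=3^{iJ}\zeta$.

We construct $\Pi_i=N_i\oplus R_i$, not necessarily nested, with $\E\partial_{H_{r-i}}\Pi_i\le\epsilon^6\eta_i$, lying within $\eta_i$ of the pair of a model of error at most $\zeta_i$. Start with $\Pi_0=(0,V)$.

Given $\Pi_i$, let $C_j(\theta)$ be the minimum of $c_\theta(\Pi';\Pi_i)$ over pairs $\Pi'$ with a model of error at most $3^j\zeta_i$. Choose $j,\theta$ by Lemma~\ref{pig}, and let $\Pi'$ be a minimizer. Then $d(\Pi',\Pi_i)\le(1+O(\epsilon^2))\eta_i$. Draw $h$ from $H_{r-i}$. Applying $h\oplus1$ to the model raises its error by at most $\E_f\rk[h,y_f]$, and this is at most $\zeta_i$ except with probability $\epsilon^2$. The cost of $h\Pi'$ exceeds that of $\Pi'$ by at most $d(\Pi_i,h\Pi_i)$. Outside the exceptional event, (M1) and (\ref{sep}) with $s=\epsilon^4$ therefore give
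\[
d(\Pi',h\Pi')\le O(\epsilon^2\eta_i)+\epsilon^{-4}d(\Pi_i,h\Pi_i).
\]
On that event we use the triangle inequality. Hence $\E\partial_h\Pi'=O(\epsilon^2\eta_i)$. Apply Lemma~\ref{stab} to the two members of $\Pi'$. This gives $\Pi_{i+1}$ within $O(\epsilon^2\eta_i)\le\eta_{i+1}$ of $\Pi'$, with $\E\partial_{H_{r-i-1}}\Pi_{i+1}=O(\epsilon^8\eta_i)\le\epsilon^6\eta_{i+1}$.

The distances $d(\Pi_i,\Pi_{i+1})$ sum to at most $(1+O(\epsilon))\eta$. Apply Lemma~\ref{stab} once more, to $\Pi_r$ with $h=y$. Finally, replace the first member by its intersection with the second. These steps move the pair by $O(\xi\eta)$ and give $\E\partial_y\Pi=O(\tau\eta)$.
\end{IEEEproof}

\begin{lemma}\label{cert}
Let $\gamma>0$. For a suitable $L$, all large $T$ and all $s\le T/2$, a register for $\{0,1\}^s$ is contained in a system with the following properties.
\begin{itemize}
\item[(i)] Every measurement $M$ gives a solution with $y_f=M(f)$.
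\item[(ii)] Every assignment of defect $\delta$ has a measurement that is $T^\gamma\delta$-consistent with the register.
\item[(iii)] A check has size at most $T^\gamma$. It is indexed by at most $T^\gamma$ bits and is computed from its index in space $T^\gamma$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
Choose $\epsilon$ small in terms of $\gamma$, take $A$ from Lemma~\ref{clean}, and then choose $L$ large. Let $K=(\Lambda\log T)^{O(1)}$ dominate the combined loss of (M2) and (\ref{derive}), together with any constant factors depending on $L$. Put $\xi=K^{-3}$, $\lambda=\xi^{-A-1}$ and $m=\lceil\lambda^4\rceil$.

Each node of the tree has a register, and the given register is at the root. An internal node has a further register for each $\alpha_h$. Its system is the double of the following check, where each item includes all the indices mentioned.
\begin{itemize}
\item For $h\in B(g,L)$, derive the register of $\alpha_h$ from that of the child $P_g$.
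\item For each separating pair $(g,g')$, let $\varphi$ be a left inverse of $(\alpha_g,\alpha_{g'})$. Draw code functions $f_1,\dots,f_m$ and $a\in\Z_\ell^m$. Compute $F=\sum_ia_if_i\circ\varphi$ from these two registers, and require $y_F=\prod_iy_{f_i}^{a_i}$, where the $y_{f_i}$ belong to the node itself.
\end{itemize}
At a leaf, introduce variables for its at most $s_0$ bits, and check a random $y_f$ against them by its truth table. A check of the whole system draws a random path from the root and one check at each node on it. If every variable is given its intended value as a function of the outcome, we get (i). Check sizes, index lengths and work space are bounded by $w=K^{O(A)}$, which gives (iii).

For (ii), replace each variable by a nearest digit, losing a factor $w^{O(1)}$. At each node let $\Psi$ be the least value of $\text{damage}+\lambda\cdot\text{error}$ over models of its register, and let $\delta_0$ be the defect of its system. At a leaf, a joint measurement gives $\Psi\le K\lambda\delta_0$.

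Consider an internal node, and let $\overline\Psi$ be the mean over its children. Apply Lemma~\ref{clean} to each child with $\tau=\xi w^{-C}$, for a large absolute constant $C$. Write $\delta^*$ for a quantity $K^{O(A^2)}\delta_0$, and put $\zeta=\xi\overline\Psi+\delta^*$. We obtain pairs $\Pi_g$ of mean damage at most $(1+\epsilon)\overline\Psi+\delta^*$, with $\E\partial_y\Pi_g=O_L(w^{-C}\zeta)$. On each of their subquotients the induced assignment has defect $O_L(\zeta)$. By (M2), (\ref{derive}) and (M3), the pair $\Pi_g$ has a model of error at most $K\zeta$ for every $\alpha_h$ with $h\in B(g,L)$.

Let $\mathcal K_h^j$ consist of the pairs that have a model for $\alpha_h$ of error at most $2^jK\zeta$, and whose $\E\partial_y$ is at most $2^j\max_g\E\partial_y\Pi_g$. By (M1), Lemma~\ref{slide} applies with $W=0\oplus V$. It gives pairs $(N,R)$ and $(N',R')$ for a separating $(g,g')$. Put
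\[
R_0=R\cap R',\qquad N_0=(N+N')\cap R_0.
\]
The damage of $(N_0,R_0)$ is at most that of $(N,R)$ plus the distance between the two pairs. For some choice it is therefore at most $(1+2\epsilon)\overline\Psi+2\delta^*$. Replacing each of the two models $\Delta$ by $(\Delta\cap(R_0\oplus U))+N_0$ gives models for $\alpha_g$ and $\alpha_{g'}$ with the common pair $(N_0,R_0)$ and error $O_L(K\zeta)$.

Now use (M2) and (\ref{derive}) on $R_0/N_0$ for the second item. We obtain a measurement $M$ for the node. Its relation $\Delta$ from (M3) satisfies $\E\partial_{h^{[m]}}\Delta=O(K^2\zeta)$, where $h=y_f\oplus M(f)$. Lemma~\ref{stab}, applied in $V\oplus R_0/N_0$, moves $\Delta$ by $O(K^2\zeta)$ and reduces its error to $O(K^2\zeta/\lambda)$. Consequently
\[
\Psi\le(1+2\epsilon)\overline\Psi+O(K^2\zeta)\le(1+3\epsilon)\overline\Psi+K^{O(A^2)}\delta_0.
\]
The depth is $O(\log T)$, so at the root $\Psi\le T^{O(\epsilon)}K^{O(A^2)}\delta$. By (M2) and our choices of $\epsilon$ and $L$, this proves (ii).
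\end{IEEEproof}

\section{Reduction of the Defect by Repetition}\label{s6}
A \emph{frame} is a triple of distinct variables that are required to be orthogonal idempotents with sum $1$. A \emph{frame system} has one frame in each check. An equation is \emph{atomic} if it reads $z=xy+w$, where each symbol is a variable or a constant. Naming subformulas turns any check into atomic equations, with polynomial loss in size and defect. The next proof follows the splitting of Jordan homomorphisms by Jacobson and Rickart \cite{jr}.

\begin{lemma}\label{frame}
From a check of size $u$ one can compute, in logarithmic space, a frame system of size $u^{O(1)}$. It has a solution if the check does. An assignment for it of relative defect $\delta$ gives an assignment for the check of relative defect $u^{O(1)}\delta$ and no larger dimension.
\end{lemma}
\begin{IEEEproof}
If $\ell=3$, replace $\omega$ by a variable $o$ that commutes with all variables and satisfies $o^2+o+1=0$. To undo this, pass to the larger eigenspace of a nearby exact solution $o$, and apply Frobenius if necessary. Make the equations atomic, with constants $0,1,-1$. For every symbol $x$ add $x=x1+0$, $x=1x+0$ and $0=x(-1)+x$.

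Impose a frame $(E_1,E_2,E_3)$. For $\{i,j,k\}=\{1,2,3\}$ and all symbols, impose frames
\[
(P_{ij}(x),P'_{ij}(x),E_k),\quad(P'_{ij}(x),P'_{ik}(z),R_{ijk}(x,z)),\quad(P_{jk}(y),P_{ik}(w),C_{ijk}(y,w)),
\]
where $P_{ij}(0)$ is $E_i$. For each equation $z=xy+w$, complete $R_{ijk}(x,z)$ and $C_{ijk}(y,w)$ to a frame by a new variable. For $1=1\cdot1+0$, call that variable $H_{ijk}$, and complete $H_{ijk}$ and $H_{kji}$ to a frame as well. A solution of the check gives a solution in $3\times3$ block matrices, with $P_{ij}(x)=E_{ii}+xE_{ij}$.

Conversely, put $n_{ij}(x)=P_{ij}(x)-E_i$. The frames show that $E_k$ annihilates $n_{ij}$ on both sides, and that $n_{ij}n_{ik}=n_{ik}n_{jk}=0$ for all arguments. For an equation $z=xy+w$, the relation $RC=0$ becomes
\[
n_{ik}(z)E_k-E_in_{ik}(w)=n_{ij}(x)n_{jk}(y)+n_{ik}(z)n_{ik}(w).
\]
The first and third added equations give $E_kn_{ik}(x)E_k=0$ and $E_in_{ik}(x)E_i=0$. So $x_{ij}=E_in_{ij}(x)E_j$ satisfies $z_{ik}=x_{ij}y_{jk}+w_{ik}$. Put $\phi(x)=x_{jk}1_{kj}$. Then
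$\phi(x)\phi(y)=x_{jk}y_{ki}1_{ik}1_{kj}=\phi(z)-\phi(w)$.
Thus $\phi$ solves the check on the image of the idempotent $\phi(1)$.

Put $1^{ji}=E_jn_{ij}(1)E_i$. The identity $E_jH_{ijk}H_{kji}E_j=0$ reads $E_j=1_{jk}1_{kj}+1^{ji}1^{ij}$. Transposing all operators preserves frames and exchanges the two kinds of term. So we may arrange that $\phi(1)$ has rank at least $\dim V/6$. Each identity used boundedly many steps, and hence holds within a constant times the summed defect. Replace $\phi(1)$ by a nearby idempotent and pass to its image.
\end{IEEEproof}

Let $Q$ index the frames of a frame system. A \emph{$t$-fold strategy} on $V$ consists of measurements $M_z$ for $z\in Q^t$ and $M^v$ for each variable $v$. The outcome of $M_z$ selects one variable from each frame $z_i$, and $M^v$ has outcomes $\{0,1\}^t$. On the coordinates $i$ with $v\in z_i$, we compare $M^v$ with the coarsening of $M_z$ that records whether $v$ is selected. The \emph{error} is the distance $D$ between these two, summed over $v$ and averaged over $z$. The conditioning in the first step below follows Feige and Kilian \cite{fk}.

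\begin{lemma}\label{amp}
Let $1/\delta$ be a large integer and $t=2\delta^{-2}$. A $t$-fold strategy of error at most $\delta\dim V$ gives an assignment for the frame system with relative defect $O(\delta^{5/4})$ and no larger dimension.
\end{lemma}
\begin{IEEEproof}
Divide all dimensions by $\dim V$. Draw $z\in Q^t$ and variables $v_i\in z_i$ uniformly. For a set $I$ of coordinates and $S\subseteq\{0,1\}^I$, let $W(S)$ be the subspace on which the bits ``$M_z$ selects $v_i$'', for $i\in I$, form a string in $S$. Given information $\mathcal I$ that includes $(v_i)_{i\in I}$, put
\[
C_\theta(S\mid\mathcal I)=\min_U\E[c_\theta(U;W(S))\mid\mathcal I].
\]
This is submodular in $S$ by (\ref{sub}). Its mean is $O(\delta)$. Indeed, every character of the bits is close to a product of operators of the $M^v$, and that product depends only on $\mathcal I$. By Lemma~\ref{median}(b), two conditionally independent copies of $W(S)$ then have mean distance $O(\delta)$.

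Give the strings independent uniform labels in $[0,1]$, and let $S_\rho$ contain those with label at most $\rho$. We use two standard facts about a submodular function of a set with independent elements. Its mean is concave along nonnegative directions in the inclusion probabilities. Its mean does not increase when two elements are coupled monotonically.

\emph{Step 1: a typical coordinate.} Put $m=\delta^{-2}$ and choose $a,b$ uniformly in $\{0,\dots,m-1\}$. Let $\mathcal I$ reveal $v_i$ at $m-1$ coordinates, the first $a$ of which form $I$, and reveal $z_i$ at $b$ other coordinates. Let $j$ be an unused coordinate. Revealing $z_j$ lowers the mean of $C_\theta(S_\rho\mid\mathcal I)$. Adding $j$ to $I$ raises the mean of $C_\theta(S_\rho\mid\mathcal I,v_j)$. By telescoping over $b$ and $a$ respectively, both changes are $O(\delta/m)=O(\delta^3)$.

Choose $\rho$ uniformly in $[1/4,1/2]$, and put $S_-=S_\rho$ and $S_+=S_{\rho+\delta}$. For $X\subseteq z_j$, define $W^X$ like $W(S)$, using $S_+$ on the outcomes whose $j$th selection lies in $X$ and $S_-$ on the others. Then $X\mapsto W^X$ is a lattice homomorphism. Let $N_\theta\subseteq R_\theta$ be the largest minimizers for $W(S_-)$ and $W(S_+)$ given $\mathcal I$. Let $Y^{v,1}_\theta$ and $Y^{v,0}_\theta$ be those for $W^{\{v\}}$ and $W^{z_j\setminus v}$ given $\mathcal I$ and $v_j=v$.

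Condition on $\mathcal I$ and $v_j$. Let $h(\rho)$ be the mean cost of $S_\rho$. Let $g(\rho_0,\rho_1)$ be the mean cost when independent sets of these densities are used for the two values of the $j$th bit, and put $\bar g(\rho)=g(\rho,\rho)\ge h(\rho)$. By the two facts, the mean costs of $Y^{v,0}_\theta$ and $Y^{v,1}_\theta$ sum to at most
\[
g(\rho+\delta,\rho)+g(\rho,\rho+\delta)\le2\bar g(\rho)+\delta\bar g'(\rho)\le3\bar g(\rho)-h(\rho-\delta).
\]
This exceeds $h(\rho)+h(\rho+\delta)$ by $3(\bar g-h)(\rho)$ plus a second difference of the concave function $h$. Both terms have mean $O(\delta^3)$.

\emph{Step 2: approximate inclusions.} Condition now on $\mathcal I$ and $z_j$. Let $C^X$ be the minimum cost for $W^X$. The \emph{excess} of $U$ for $X$ is its cost minus $C^X$. By submodularity, the gap $C^{\{v\}}+C^{z_j\setminus v}-C^\emptyset-C^{z_j}$ is nonnegative. Step 1 therefore shows that these gaps have mean $O(\delta^3)$. So do the excesses of $N_\theta,R_\theta,Y_\theta^{v,1},Y_\theta^{v,0}$ for $\emptyset,z_j,\{v\},z_j\setminus v$ respectively. Submodularity also bounds $\sum_vC^{\{v\}}-2C^\emptyset-C^{z_j}$ by the sum of the gaps. Hence, by (\ref{sub}), the subspace $Y^{v,0}_\theta\cap Y^{v,1}_\theta$ has mean excess $O(\delta^3)$ for $\emptyset$, and so does $\sum_{v\in z_j}Y^{v,1}_\theta$ for $z_j$.

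Suppose that $X\subseteq X'$ and $\theta\ge\theta'+s$. If $U$ has excess $e$ for $X$ at $\theta$, and $U'$ has excess $e'$ for $X'$ at $\theta'$, then (\ref{sub}) gives $\dim U/(U\cap U')\le(e+e')/s$. Take $s=\delta^{3/4}$, and write $U\lesssim U'$ if this dimension has mean $O(\delta^{9/4})$. For distinct $v,v'\in z_j$ and $\theta\ge\theta'+s$, we have shown
\begin{equation}\label{incl}
\begin{gathered}
N_\theta\lesssim Y^{v,i}_{\theta'},\qquad Y^{v,i}_\theta\lesssim R_{\theta'},\qquad Y^{v',1}_\theta\lesssim Y^{v,0}_{\theta'},\\
Y_\theta^{v,0}\cap Y_\theta^{v,1}\lesssim N_{\theta'},\qquad R_\theta\lesssim\textstyle\sum_{v\in z_j}Y^{v,1}_{\theta'}.
\end{gathered}
\end{equation}

\emph{Step 3: the new space.} Choose $\alpha\in[0.2,0.3]$ and $\beta\in[0.7,0.8]$ uniformly and independently, and put $V'=(R_\beta+N_\alpha)/N_\alpha$. We claim that
\begin{equation}\label{jump}
\begin{aligned}
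\E[\dim(N_{0.1}\cap R_\beta)-\dim N_\beta]&=O(\delta^{3/2}),\\
\E[\dim R_\alpha-\dim(N_\alpha+R_{0.9})]&=O(\delta^{3/2}).
\end{aligned}
\end{equation}
Put $\kappa=\delta^{1/2}$ and $N=N_{0.1}$. Define $\widetilde C(S)$ like $C_\beta(S)=C_\beta(S\mid\mathcal I)$, with $\kappa\dim N/(N\cap U)$ added to the cost. It is nonnegative and submodular, and $\E\widetilde C(S_-)=O(\delta)$. Given $S_-$, concavity on $[\rho,1]$ yields $\E\widetilde C(S_+)\ge\E\widetilde C(S_-)-O(\delta^2)$. Concavity also gives $\E C_\theta(S_+)=\E C_\theta(S_-)+O(\delta^2)$ for every $\theta$. On the other hand,
\begin{align*}
\widetilde C(S_+)&\le C_\beta(S_+)+\kappa(\dim N-\dim(N\cap R_\beta)),\\
\widetilde C(S_-)&\ge C_\beta(S_-)+\kappa(\dim N-\dim N_{\beta-\kappa}).
\end{align*}
For the second line, bound the added term below by $\kappa(\dim N-\dim U)$. Thus $\E\dim(N\cap R_\beta)\le\E\dim N_{\beta-\kappa}+O(\delta^2/\kappa)$. Since $\E\dim N_{0.1}/N_{0.9}=O(\delta)$, averaging over $\beta$ proves the first bound. The second follows in the same way, by adding $\kappa\dim(U+R_{0.9})/R_{0.9}$ to the cost at $\alpha$ and using concavity on $[0,\rho+\delta]$ given $S_+$.

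The derivative of $C_\theta$ in $\theta$ is the dimension of the minimizer minus $\E\dim W$. Integrating over $\beta$ gives $\E\dim R_\beta/N_\beta=\delta+O(\delta^2)$. With (\ref{jump}), this shows that $\E\dim V'\ge\delta/2$. Averaging over $\alpha$ and over $\beta$ respectively, (\ref{jump}) also shows that
\begin{equation}\label{edge}
(N_{\alpha-2s}\cap R_\beta)/(N_\alpha\cap R_\beta)\quad\text{and}\quad(R_\beta+N_\alpha)/(R_{\beta+2s}+N_\alpha)
\end{equation}
have mean dimension $O(s\delta^{3/2})=O(\delta^{9/4})$.

\emph{Step 4: the idempotents.} Let $B^{v,1}$ and $B^{v,0}$ be the images in $V'$ of $Y^{v,1}_{0.6}\cap R_\beta$ and $Y^{v,0}_{0.4}\cap R_\beta$. They do not depend on $z_j$. By (\ref{incl}), $B^{v',1}\lesssim B^{v,0}$. The preimage of $B^{v,0}\cap B^{v,1}$ in $R_\beta+N_\alpha$ is $\lesssim Y^{v,0}_{\alpha-s}\cap Y^{v,1}_{\alpha-s}\lesssim N_{\alpha-2s}$. So $B^{v,0}\cap B^{v,1}\lesssim0$ by (\ref{edge}). Similarly, $R_{\beta+2s}\lesssim\sum_vY^{v,1}_{\beta+s}$ and $Y^{v,1}_{\beta+s}\lesssim Y^{v,1}_{0.6}\cap R_\beta$. So $V'\lesssim\sum_vB^{v,1}$.

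Thus, up to mean distance $O(\delta^{9/4})$, the three spaces $B^{v,1}$ form a direct decomposition of $V'$, and each $B^{v,0}$ is the sum of the other two. Assign to $v$ an idempotent whose image and kernel are as close as possible to $B^{v,1}$ and $B^{v,0}$. The mean defect is $O(\delta^{9/4})$, while $\E\dim V'\ge\delta/2$. Some value of the random choices gives the result.
\end{IEEEproof}

\section{Compression of Systems}\label{s7}
For a program $\pi$, let $\mathcal S(\pi,k)$ be the system whose check with index $x\in\{0,1\}^k$ is the output of $\pi$ on $(k,x)$. We allow work space $k$, size $k$, and variable names of $k$ bits. If the program breaks a bound or does not halt, the check is empty.

\begin{lemma}\label{pack}
For $|\pi|\le\log k$, one can compute in space $O(\log k)$ a single check of size $k^{O(1)}$ with the following properties. It has a solution if $\mathcal S(\pi,k)$ does. An assignment for it of relative defect $\delta\le k^{-C}$, where $C$ is an absolute constant, gives one for $\mathcal S(\pi,k)$ of relative defect $k^{O(1)}\delta$ and strictly smaller dimension.
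\end{lemma}
\begin{IEEEproof}
We first pass to an \emph{array system}. This has $k^{O(1)}$ arrays of variables $Y(x)$, with $x\in\{0,1\}^r$ and $r=k^{O(1)}$. Its check at $x$ is one fixed list of equations in the bits of $x$ and in entries $Y(x\oplus u)$ with fixed shifts $u$.

A Boolean table $\tau(x)$ computable in space $k^{O(1)}$ can be enforced in such a system. Use the public-coin proof for $\mathrm{PSPACE}$ with perfect completeness \cite{shamir}, append its coins to $x$, and impose the protocol check. The equation $Y(x)=Y(x\oplus e_i)$ says that an array ignores the $i$th coin. Fixing the ignored coins at suitable values makes this exact, with polynomial loss. Lemma~\ref{ip}, with a trivial measurement, then shows that the array for the table is close on average to the intended scalars. The verifier's circuit is the tableau of a fixed polynomial-time machine, so it is produced in logarithmic space without running $\pi$.

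Make $\mathcal S(\pi,k)$ atomic and index its occurrences of symbols by strings $x$, whose last two bits give the position in the equation. Let $Y(x)$ be the value of an occurrence. The atomic equations are then array equations, and tables identify the constants. Let $\sigma_i$ advance $2^i$ steps in the cyclic order of the occurrences of each variable. We require $Y(\sigma_ix)=Y(x)$ for all $i$ below the length of $x$. Every cyclic shift is a product of distinct $\sigma_i$, so choosing the best occurrence of each variable loses only a polynomial factor. To express $Y(\sigma_ix)$, use the bitonic sorting network \cite{batcher}. It has polynomially many layers of the form
\[
Y'(x)=\tau(x)Y(x\oplus e_j)+(1-\tau(x))Y(x),
\]
and its tables are computable recursively in polynomial space. This completes the array system.

Now introduce commuting idempotents $z_1,\dots,z_r$ and commuting involutions $X_1,\dots,X_r$. Require that conjugation by $X_i$ sends $z_i$ to $1-z_i$ and fixes the other $z_j$. Replace each array by one variable $Y$ that commutes with all $z_i$. In the array equations, replace $x_i$ by $z_i$ and $Y(x\oplus u)$ by $X^uYX^{-u}$, where $X^u=\prod_iX_i^{u_i}$. This is the required check. An exact array gives a block diagonal solution.

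Conversely, we may assume that the $X_i$ are invertible. Take a joint measurement $V=\bigoplus_zV_z$ of the $z_i$. By Lemma~\ref{median}(b), each $X^uYX^{-u}$ is within $k^{O(1)}\delta\dim V$ of a block diagonal operator $Y^u$. Conjugate the equations by $X^u$ and restrict to $V_z$. They become the array equations at $z\oplus u$ for the arrays $Y(x)=Y^{x\oplus z}|_{V_z}$. Ranks add over blocks, so some nonzero block has relative defect $k^{O(1)}\delta$. It is a proper subspace, because $z_1$ is nearly conjugate to $1-z_1$.
\end{IEEEproof}

\begin{lemma}\label{intro}
Let $\gamma>0$, let $t$ be large, and let a frame system be indexed by $Q=\Z_\ell^r$ with $|Q|\le t$. There is a system with the following properties. It has a solution if the frame system does. An assignment of relative defect $\delta$ gives a $t$-fold strategy, on a nonzero space $V'$ of no larger dimension, with error at most $|Q|^{O(1)}t^\gamma\delta\dim V'$. Its check sizes, index lengths and work space are at most $t^\gamma$, given access to the frame system.
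\end{lemma}
\begin{IEEEproof}
Encode all outcomes by strings of length $O(t\log t)$. Use Lemma~\ref{cert}, with a sufficiently small exponent, to certify registers for the following measurements. The measurements $X,Z,X',Z'$ have outcomes in $Q^t$. Each $M^v$ has outcomes $\{0,1\}^t$. An outcome of $J$ is a tuple $z\in Q^t$ together with a selection from each $z_i$. For a measurement with outcomes in $Q^t$, a superscript $a\in Q^t$ denotes its operator for $x\mapsto a\cdot x$. Add the following checks, with $v$ drawn at random.
\begin{itemize}
\item Derive a register for $X^+=X+X'$ and one for $Z^-=Z-Z'$.
\item Derive the register of $Z$ from $J$.
\item Derive a register $O^v$ in two ways, from $J$ and from $(Z,M^v)$. It records $z$ and the bit of $v$ at every $i$ with $v\in z_i$.
\item Require random register variables to commute between $\{X,Z\}$ and $\{X',Z'\}$, between $X^+$ and $Z^-$, and between $X$ and $M^v$.
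\item Draw $u,a$ independently as $(\mathrm{Tr}(\mu\nu^i))_{i<rt}$, with $\mu,\nu$ uniform in a field of characteristic $\ell$ and size between $2rt$ and $6rt$. Compute variables for $X^u$ and $Z^a$, and require $X^uZ^a=\omega^{u\cdot a}Z^aX^u$.
\end{itemize}
Suppose that the frames have a solution on $V_0$. Take two copies of the space of functions on $Q^t$, with their translation and multiplication operators, and tensor them with $V_0^{\otimes t}$. Let $J$ measure $Z$ and then the frame $z_i$ in the $i$th copy of $V_0$. Let $M^v$ measure $v$ in every copy. This solves the system.

Conversely, use Lemma~\ref{cert}, inequality (\ref{derive}) and Lemma~\ref{code}. They give exact measurements for which the first four items hold for all functions of the outcomes, and the last holds on average. The errors are $O(\delta')$, where $\delta'=|Q|^{O(1)}t^{\gamma/2}\delta\dim V$.

Put $c(u,a)=\omega^{-u\cdot a}X^uZ^aX^{-u}Z^{-a}$. Since $X^+$ nearly commutes with $Z^-$, the operator $c(u,a)$ is within $O(\delta')$ of a scalar multiple of a commutator of primed operators. So it commutes within $O(\delta')$ with all $X^{u'}$ and $Z^{a'}$. It is therefore an approximate representation in each argument. A nontrivial character is nontrivial on the vector in the last item with probability at least $1/4$. Applying Lemma~\ref{ulam} first in $a$ and then in $u$ shows that $c(u,a)$ is within $O(\delta')$ of $1$ for all $u,a$. Thus $X^uZX^{-u}$ is within $O(\delta')$ of the shifted measurement $Z+u$.

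By Lemma~\ref{median}(c), we may assume that every $M^v$ respects the blocks $V_z$ of $Z$. We may also replace $X^uJX^{-u}$ by a nearby $J_u$ whose first marginal is exactly $Z+u$. The conjugate of $(Z,M^v)$ by $X^u$ is close to $(Z+u,M^v)$. So the two versions of $O^v$ obtained from $J_u$ and from $(Z+u,M^v)$ are within $O(\delta')$. Their distance is the sum of their distances on the blocks. Averaging over $u$ and choosing the best nonzero block $V_z$, we get the strategy with $M_{z+u}=J_u|_{V_z}$.
\end{IEEEproof}

\begin{lemma}\label{compress}
There is an absolute constant $A$ such that for large $k$ and $|\pi|\le\log k$ there is a system $\mathcal S'(\pi,k)$ with the following properties.
\begin{itemize}
\item[(i)] Its checks have size at most $k^{1/3}$. They are indexed by $\{0,1\}^k$ and are computed from $\pi$, $k$ and the index in space $k^{1/3}$, without running $\pi$.
\item[(ii)] It has a solution if $\mathcal S(\pi,k+1)$ does.
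\item[(iii)] An assignment for it of relative defect at most $k^{1-A}$ gives one for $\mathcal S(\pi,k+1)$ of relative defect at most $(k+1)^{-A}$ and strictly smaller dimension.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
Apply Lemmas~\ref{pack} and~\ref{frame}, and repeat frames so that their number is a power of $\ell$. Then apply Lemma~\ref{intro}, with $t$ a power of $k$ and with $\gamma$ chosen so that $t^\gamma\le k^{1/10}$. Repeat the checks nearly equally often to get $2^k$ of them. This gives (i) and (ii).

Passing back to a strategy multiplies the relative defect by at most $k^{c_1}$. Passing back from the frames multiplies it by at most $k^{c_2}$. The integers $c_1,c_2$ are independent of the power chosen for $t$, and we take $k^{c_1}\ge|Q|$. Put $A=5(c_1+1)+4c_2+8$, $\delta=k^{c_1+1-A}$ and $t=2\delta^{-2}$. By Lemma~\ref{amp}, the final relative defect is $O(k^{c_2}\delta^{5/4})=O(k^{-A-2})$. No step raises the dimension, and Lemma~\ref{pack} lowers it.
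\end{IEEEproof}

\section{Generalized Fano Network for an Enumerable Set}\label{s8}
We first turn equations into a network. This is a robust form of the von Staudt construction; compare \cite{dfz3,kpy}.

\begin{lemma}\label{net}
From a check of size $u$ with integer coefficients one can compute a network with four sources, with the following properties over every field. A solution of the check in dimension $n$ gives an $(n,n)$ linear solution. An $(n,n')$ linear solution has $n'\ge n$, and gives an assignment in dimension $n$ of defect at most $u^{O(1)}(n'-n)$.
\end{lemma}
\begin{IEEEproof}
Make the equations atomic, with constants $0,1$. The sources are $a,b,c,d$. For every symbol $x$ and every equation $z=xy+w$, introduce bottleneck edges with intended contents
\[
B_x=b-xa,\qquad C_x=c-xa,\qquad D_x=c-xb,\qquad F=c-xb-wa.
\]
Each is fed by the sources shown. For each, a terminal receives the edge and all but the first of these sources, and demands the first. Two more terminals demand $a$ from $(B_1,b)$ and $b$ from $(D_1,c)$.

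For an edge $Y$ of type $C$ or $F$ and a list $\mathcal Y$ of edges and sources, the gadget $Y\prec\mathcal Y$ adds a bottleneck edge $H$ fed by $Y$ and $d$. One terminal demands $c$ from $(H,a,b,d)$, and another demands $d$ from $(H,\mathcal Y)$. We add the gadgets
\[
C_x\prec(B_x,D_1),\quad C_x\prec(B_1,D_x),\quad C_0\prec(c),\quad F\prec(D_x,a),\quad F\prec(C_w,b),\quad C_z\prec(F,B_y).
\]
Given a solution of the check, the intended contents and $H=Y+d$ solve the network.

Consider an $(n,n')$ solution and put $e=n'-n$. Decoding through a bottleneck shows that $e\ge0$. The kernel of $B_x$ has dimension at least $n-e$ and contains no nonzero vector with $a=0$. So it has codimension at most $e$ in the graph of some operator $\beta_x$. In the same way $C_x$, $D_x$ and $F$ give graphs $c=\gamma_xa$, $c=\delta_xb$ and $c=\phi b+\phi'a$. The operators $\beta_1,\delta_1$ are within $e$ of invertible ones, which we make identities by changing bases.

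In a gadget write $H=PY+P'd$, and let $K$ be the joint kernel of $\mathcal Y$ in the space of $(a,b,c)$. The second terminal shows that $P'$ is injective and that its image meets $PY(K)$ trivially. So $\dim PY(K)\le e$. The first terminal gives $\rk PY\ge n$. Hence $\dim Y(K)\le2e$. The gadgets thus give $\beta_x=\gamma_x=\delta_x$, $\gamma_0=0$, $\phi=\delta_x$, $\phi'=\gamma_w$ and $\gamma_z=\gamma_x\gamma_y+\gamma_w$, each within $O(e)$.
\end{IEEEproof}

\begin{theorem}\label{main}
From a Turing machine enumerating a set $P$ of primes one can compute a network with four sources and a rational $\varepsilon>0$ such that the following holds for every finite field $\F$. If the characteristic of $\F$ belongs to $P$, the network has a vector linear solution over $\F$ of some dimension. Otherwise its linear capacity over $\F$ is at most $1-\varepsilon$.
\end{theorem}
\begin{IEEEproof}
Fix $\ell$. Run the enumerator for $\log k$ steps, and let $q_k$ be the product of the longest initial segment of its output whose product is at most $k^{1/3}$. A prime lies in $P$ exactly when it divides some $q_k$, and it then divides all later $q_k$.

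By the recursion theorem we can compute a program $\pi$ that behaves as follows. On $(k,x)$ it takes the $x$th check of $\mathcal S'(\pi,k)$ and replaces each equation $R=0$ by $(1-e)R=0$, where $e$ is one new variable common to all checks. It then adds the generalized Fano relation
\[
q_ke=0.
\]
By Lemma~\ref{compress}(i), it respects the bounds in the definition of $\mathcal S(\pi,k)$ for all $k\ge k_0$, with $k_0$ computable from $\pi$.

Let $p$ be a prime allowed for this $\ell$. If $p\in P$, then $p\mid q_k$ for some $k\ge k_0$, and $e=1$ solves $\mathcal S(\pi,k)$. Taking $e=0$ at the lower levels and using Lemma~\ref{compress}(ii), we get a solution of $\mathcal S(\pi,k_0)$.

Let $p\notin P$. Suppose that for some $k\ge k_0$ the system $\mathcal S(\pi,k)$ has an assignment of relative defect at most $k^{-A}$, and choose one of least dimension over all such $k$. Since $q_k$ is invertible, $e$ has relative rank at most $k^{-A}$. So the assignment has relative defect at most $k^{1-A}$ for $\mathcal S'(\pi,k)$. Now Lemma~\ref{compress}(iii) contradicts minimality.

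List all equations of $\mathcal S(\pi,k_0)$, apply Lemma~\ref{frame}, and merge the frames into one check $\mathcal R_\ell$. It has integer coefficients. For the primes allowed for $\ell$, it is solvable if $p\in P$, and otherwise its relative defect has a computable positive lower bound independent of $p$. Combine the two checks by a Fano and a non-Fano relation in new variables $e,e'$:
\[
2e=0,\qquad2e'=1-e,\qquad(1-e)R=0\ \ (R\in\mathcal R_2),\qquad eR=0\ \ (R\in\mathcal R_3).
\]
Up to the defect, these force $e=0$ in odd characteristic and $e=1$ in characteristic two. So the same alternative now holds for every prime.

Apply Lemma~\ref{net}. A solution over $\overline{\F}_p$ is defined over a finite field. By restriction of scalars it gives a solution over $\F_p$, and hence over every field of characteristic $p$. For $p\notin P$, the lower bound on the defect gives $(n'-n)/n\ge\varepsilon'$ for a computable $\varepsilon'>0$ independent of $p$. Take $\varepsilon=\varepsilon'/(1+\varepsilon')$.
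\end{IEEEproof}
The hypothesis on $P$ cannot be weakened, since exhaustive search enumerates the characteristics in which a network has a vector linear solution.

\begin{theorem}\label{cor}
Let $\F$ be a finite field.
\begin{itemize}
\item[(a)] No algorithm, given a network and a rational $\varepsilon>0$, computes its linear capacity over $\F$ within $\varepsilon$. The same holds for the supremum of the linear capacities over all finite fields.
\item[(b)] No computable function of the network and $\varepsilon$ bounds the block lengths needed to come within $\varepsilon$ of the linear capacity over $\F$.
\item[(c)] There is a network whose linear capacity over $\F_p$ has no limit as $p\to\infty$.
\end{itemize}
\end{theorem}
\begin{IEEEproof}
Given a Turing machine, enumerate all primes if it halts and none otherwise. Theorem~\ref{main} gives a network whose linear capacity is $1$ over all finite fields in the first case, and at most $1-\varepsilon$ over all of them in the second. Approximation within $\varepsilon/3$ would decide the halting problem, which proves (a). A bound as in (b) would give such an approximation by exhaustive search. For (c), let $P$ be the set of primes congruent to $1$ modulo $4$.
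\end{IEEEproof}

\section{Conclusion}\label{s9}
We have placed the relation behind the generalized Fano network inside a self-referential system of matrix equations. For every recursively enumerable set of primes, this gives a network that is vector linearly solvable in those characteristics and loses a computable amount of linear capacity in all others. Consequently, over any fixed finite field, no effectively generated family of valid upper bounds converges to the linear capacity of every network. The gap that we obtain depends on the enumerator. Our converse concerns linear codes only, and it does not decide whether the capacity for arbitrary codes is computable.

\begin{thebibliography}{99}
\bibitem{lyc} S.-Y. R. Li, R. W. Yeung, and N. Cai, ``Linear network coding,'' \emph{IEEE Trans. Inf. Theory}, vol. 49, 2003.
\bibitem{cz} J. Connelly and K. Zeger, ``Capacity and achievable rate regions for linear network coding over ring alphabets,'' arXiv:1706.01152.
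\bibitem{dfz1} R. Dougherty, C. Freiling, and K. Zeger, ``Insufficiency of linear coding in network information flow,'' \emph{IEEE Trans. Inf. Theory}, vol. 51, 2005.
\bibitem{dfz2} R. Dougherty, C. Freiling, and K. Zeger, ``Networks, matroids, and non-Shannon information inequalities,'' \emph{IEEE Trans. Inf. Theory}, vol. 53, 2007.
\bibitem{dr} N. Das and B. K. Rai, ``Generalized Fano and non-Fano networks,'' arXiv:1609.05815.
\bibitem{dfz3} R. Dougherty, C. Freiling, and K. Zeger, ``Linear network codes and systems of polynomial equations,'' \emph{IEEE Trans. Inf. Theory}, vol. 54, 2008.
\bibitem{rd} B. K. Rai and B. K. Dey, ``On network coding for sum-networks,'' \emph{IEEE Trans. Inf. Theory}, vol. 58, 2012.
\bibitem{ky1} L. K\"uhne and G. Yashfe, ``Representability of matroids by $c$-arrangements is undecidable,'' \emph{Israel J. Math.}, vol. 252, 2022.
\bibitem{ky2} L. K\"uhne and G. Yashfe, ``On entropic and almost multilinear representability of matroids,'' arXiv:2206.03465.
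\bibitem{li} C. T. Li, ``Undecidability of network coding, conditional information inequalities, and conditional independence implication,'' \emph{IEEE Trans. Inf. Theory}, vol. 69, 2023.
\bibitem{bag1} ``Undecidability of bag query containment and unconditional linear information inequalities,'' arXiv:2612.24918.
\bibitem{bag2} ``Diophantus strikes back: Undecidability of bag containment,'' arXiv:2612.33121.
\bibitem{images} ``Universal linear images of entropy and rank cones,'' arXiv:2612.24922.
\bibitem{kpy} L. K\"uhne, R. Pendavingh, and G. Yashfe, ``Von Staudt constructions for skew-linear and multilinear matroids,'' \emph{Combinatorial Theory}, vol. 3, 2023.
\bibitem{skew} ``Skew characteristic sets of matroids,'' arXiv:2612.26370.
\bibitem{gauss} ``The uncomputability of Gaussian network capacity,'' arXiv:2612.51166.
\bibitem{quantum} M. Xiao, ``The uncomputability of quantum capacity,'' arXiv:2612.19998.
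\bibitem{mip} Z. Ji, A. Natarajan, T. Vidick, J. Wright, and H. Yuen, ``$\mathrm{MIP}^*=\mathrm{RE}$,'' arXiv:2001.04383.
\bibitem{lz} A. Lubotzky and E. Zelmanov, ``Dimension expanders,'' arXiv:0804.0481.
\bibitem{gs} M. Gromov and R. Schoen, ``Harmonic maps into singular spaces and $p$-adic superrigidity for lattices in groups of rank one,'' \emph{Publ. Math. IH\'ES}, vol. 76, 1992.
\bibitem{kp} D. Kazhdan and A. Polishchuk, ``Almost invariant subspaces and operators,'' preprint, 2021.
\bibitem{gh} W. T. Gowers and O. Hatami, ``Inverse and stability theorems for approximate representations of finite groups,'' \emph{Sb. Math.}, vol. 208, 2017.
\bibitem{kz} D. Kazhdan and T. Ziegler, ``Approximate cohomology,'' \emph{Selecta Math.}, vol. 24, 2018.
\bibitem{morris} D. W. Morris, \emph{Introduction to Arithmetic Groups}. Deductive Press, 2015.
\bibitem{bdm} C. Breiner, B. K. Dees, and C. Mese, ``Harmonic maps into Euclidean buildings and non-Archimedean superrigidity,'' arXiv:2408.02783.
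\bibitem{corlette} K. Corlette, ``Archimedean superrigidity and hyperbolic geometry,'' \emph{Ann. of Math.}, vol. 135, 1992.
\bibitem{gkr} S. Goldwasser, Y. T. Kalai, and G. N. Rothblum, ``Delegating computation: Interactive proofs for muggles,'' \emph{J. ACM}, vol. 62, 2015.
\bibitem{jr} N. Jacobson and C. E. Rickart, ``Jordan homomorphisms of rings,'' \emph{Trans. Amer. Math. Soc.}, vol. 69, 1950.
\bibitem{fk} U. Feige and J. Kilian, ``Two-prover protocols: Low error at affordable rates,'' \emph{SIAM J. Comput.}, vol. 30, 2000.
\bibitem{shamir} A. Shamir, ``$\mathrm{IP}=\mathrm{PSPACE}$,'' \emph{J. ACM}, vol. 39, 1992.
\bibitem{batcher} K. E. Batcher, ``Sorting networks and their applications,'' in \emph{Proc. AFIPS Spring Joint Computer Conf.}, 1968.
\end{thebibliography}
\end{document}
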